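# Generalized Gauss Inequalities without Choquet Representations

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Parys, Goulart and Kuhn showed that the worst-case probability of a random vector falling outside an open polyhedron is the optimal value of a finite convex program. Their theorem assumes that the vector is α-unimodal, that its mode lies in the polyhedron, and that its first and second moments are known. We give a short, self-contained proof for every α > 0, including degenerate moment data. The existing proof decomposes the distribution into radial components and integrates over a partition of the complement of the polyhedron. Ours needs neither step. It checks the convex program at single points and averages once against a difference quotient supplied by the definition of α-unimodality. We also recover the explicit semidefinite program for star-unimodal distributions.

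## 1 Introduction

The Gauss inequality [3] concerns a unimodal random variable $\xi$ with standard deviation $\sigma>0$ whose mode equals its mean $\mu$. For $\kappa>0$ it gives the sharp bound

$$
\mathbb P(|\xi-\mu|\ge\kappa\sigma)\le\begin{cases}\frac{4}{9\kappa^2}&\text{if }\kappa>\frac2{\sqrt3},\\[2pt] 1-\frac{\kappa}{\sqrt3}&\text{otherwise.}\end{cases}
$$

In higher dimensions, formulas of this kind give way to optimization problems. Vandenberghe et al. [11] expressed the sharp multivariate Chebyshev bound as a semidefinite program (SDP), and Popescu [8] brought unimodality into such moment problems through Choquet theory. Van Parys, Goulart and Kuhn [9] then found the exact bound for α-unimodal distributions with known first and second moments and a polyhedral confidence region containing the mode. Further reformulations for structured distributions appear in [5, 10].

The proof in [9] rests on the Khintchine-type theorem of Olshen and Savage [7], [2, Theorem 3.5], by which every α-unimodal distribution is a mixture of radial distributions. The later treatment [10] also uses Choquet theory. Bedin [1] recently avoided it for star-unimodal distributions when the region is a ball centered at the mode and only the mean squared distance from the mode is given. His result does not cover polyhedra or a prescribed mean and moment matrix.

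The purpose of this note is to prove the main theorem of [9] directly from the definition of α-unimodality. The definition says that a certain difference of two measures is nonnegative. After normalization, this explicit difference can take the place of the mixture distribution, and the only limit needed is a limit of matrices.

Several ingredients have precedents. Our difference quotient is a finite version of the derivative that recovers the mixture distribution in [7]. Reducing moment problems to convex programs by averaging is a familiar technique [4, 9]. Our construction of worst-case distributions streamlines the one in [9], which has a Chebyshev counterpart in [11]. The main simplification is in the upper bound, where to our knowledge the argument is new.

*Notation:* We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\preceq$ for the semidefinite order. For $x\in\mathbb R^n$ we set

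$$
Q(x)=\begin{pmatrix}xx^\top&x\\x^\top&1\end{pmatrix}.
$$

The random variable $U$ is uniform on $[0,1]$ and independent of all other random variables. A supremum or maximum over an empty set equals $-\infty$.

## 2 Generalized Gauss inequalities

We place the mode at the origin and fix a confidence region

$$
\Xi=\{\xi\in\mathbb R^n: a_i^\top\xi<b_i\ \ \forall i=1,\dots,k\},\qquad b_1,\dots,b_k>0. \tag{1}
$$

Positivity of the $b_i$ is the assumption $0\in\Xi$ made in [9]. The region may be unbounded.

**Definition 1 (α-Unimodality [7])** Let $\alpha>0$. The class $\mathscr P_\alpha$ consists of the distributions $\mathbb P$ on $\mathbb R^n$ for which $r\mapsto r^\alpha\,\mathbb P(B/r)$ is non-decreasing on $(0,\infty)$ for each Borel set $B$.

**Definition 2 (Star-unimodality [2])** The class $\mathscr P_\star$ is the weakly closed convex hull of the uniform distributions on Borel sets that have finite positive volume and are star-shaped about $0$.

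For $\mu\in\mathbb R^n$ and $S\in\mathbb S^n$, let $\mathscr P_\alpha(\mu,S)$ and $\mathscr P_\star(\mu,S)$ be the subclasses on which $\mathbb E\,\xi=\mu$ and $\mathbb E\,\xi\xi^\top=S$. Put

$$
M_\alpha=\begin{pmatrix}\frac{\alpha+2}{\alpha}S&\frac{\alpha+1}{\alpha}\mu\\[2pt] \frac{\alpha+1}{\alpha}\mu^\top&1\end{pmatrix}.
$$

For a parameter $N\in\mathbb S^{n+1}$, consider the following program in the variables $Z_i\in\mathbb S^n$, $z_i\in\mathbb R^n$ and $\lambda_i,\tau_i\in\mathbb R$:

$$
\begin{aligned}
\max\quad&\textstyle\sum_{i=1}^k(\lambda_i-\tau_i)\\
\text{s.t.}\quad&N_i:=\begin{pmatrix}Z_i&z_i\\z_i^\top&\lambda_i\end{pmatrix}\succeq0,\quad a_i^\top z_i\ge0,\quad\tau_i\ge0&&\forall i\\
&\textstyle\sum_{i=1}^kN_i\preceq N\\
&\tau_i\,(a_i^\top z_i)^\alpha\ge\lambda_i^{\alpha+1}b_i^\alpha&&\forall i.
\end{aligned}\tag{C}
$$

We refer to the last line as the *power constraints*. The results to be proved are Theorems 4 and 2 of [9].

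**Theorem 1 (α-Unimodal bound)** *For $\Xi$ as in (1) and any $\alpha>0$, $\mu\in\mathbb R^n$ and $S\in\mathbb S^n$, the quantity*

$$
B_\alpha(\mu,S)=\sup_{\mathbb P\in\mathscr P_\alpha(\mu,S)}\mathbb P(\xi\notin\Xi)
$$

*equals the optimal value of (C) with $N=M_\alpha$. This program attains its maximum whenever it is feasible.*

**Theorem 2 (Generalized Gauss bound)** *Let $\Xi$ be as in (1) and $\ell=\lceil\log_2n\rceil$. Let $E$ and $O$ collect the indices $j\in\{0,\dots,\ell-1\}$ for which $\lceil n/2^j\rceil$ is even and odd, respectively. Then $\sup_{\mathbb P\in\mathscr P_\star(\mu,S)}\mathbb P(\xi\notin\Xi)$ is the maximum of the SDP obtained from (C), with $\alpha=n$ and $N=M_n$, by introducing variables $t_{i,0},\dots,t_{i,\ell}\ge0$ with $t_{i,0}=\tau_i$ and replacing the $i$th power constraint by*

$$
\begin{gathered}
\left\|\begin{pmatrix}2\lambda_ib_i\\t_{i,\ell}b_i-a_i^\top z_i\end{pmatrix}\right\|_2\le t_{i,\ell}b_i+a_i^\top z_i,\\
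\left\|\begin{pmatrix}2t_{i,j+1}\\t_{i,j}-\lambda_i\end{pmatrix}\right\|_2\le t_{i,j}+\lambda_i\ \ \forall j\in E,\qquad
\left\|\begin{pmatrix}2t_{i,j+1}\\t_{i,j}-t_{i,\ell}\end{pmatrix}\right\|_2\le t_{i,j}+t_{i,\ell}\ \ \forall j\in O.
\end{gathered}\tag{2}
$$

Section 3 associates a convex set with (C), Section 4 uses it to prove Theorem 1, and Section 5 deduces Theorem 2. Section 6 compares the argument with that of [9].

## 3 Attainable values

Define

$$
\mathscr K=\{(N,v)\in\mathbb S^{n+1}\times\mathbb R:\ \text{(C) with parameter $N$ has a feasible point of objective value}\ge v\}
$$

and

$$
g(x)=\max\Big\{1,\frac{a_1^\top x}{b_1},\dots,\frac{a_k^\top x}{b_k}\Big\},\qquad f(x)=1-g(x)^{-\alpha}.
$$

The function $f$ is continuous, takes values in $[0,1)$ and vanishes on $\Xi$.

**Lemma 1** *The set $\mathscr K$ is closed and convex, and it contains $(Q(x),f(x))$ for every $x\in\mathbb R^n$.*

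*Proof* The $i$th power constraint bounds $\lambda_i$ from above by the weighted geometric mean $\tau_i^{1/(\alpha+1)}(a_i^\top z_i/b_i)^{\alpha/(\alpha+1)}$, which is concave and continuous. Thus $\mathscr K$ is the projection of a closed convex set of tuples $(N,v,\{N_i,\tau_i\})$. On that set $0\preceq N_i\preceq N$ and $0\le\tau_i\le\sum_j\lambda_j-v$, so the variables stay bounded when $(N,v)$ does. The projection is therefore closed as well as convex.

For the last claim, set all variables to zero if $x\in\Xi$. Otherwise choose $i$ with $g(x)=a_i^\top x/b_i$, set $N_i=Q(x)$ and $\tau_i=g(x)^{-\alpha}$, and set the remaining variables to zero. In both cases the point is feasible for $N=Q(x)$ and has objective value $f(x)$. □

## 4 An α-unimodal bound

### 4.1 The upper bound

**Proposition 1** *If $\mathbb P\in\mathscr P_\alpha(\mu,S)$, then $(M_\alpha,\mathbb P(\xi\notin\Xi))\in\mathscr K$.*

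*Proof* Fix $r>1$. By Definition 1,

$$
\mathbb m_r(B)=\frac{r^\alpha\,\mathbb P(B/r)-\mathbb P(B)}{r^\alpha-1}
$$

is a probability measure. Since $B\mapsto\mathbb P(B/r)$ is the distribution of $r\xi$, we have

$$
\int Q\,\mathrm d\mathbb m_r=\begin{pmatrix}\frac{r^{\alpha+2}-1}{r^\alpha-1}S&\frac{r^{\alpha+1}-1}{r^\alpha-1}\mu\\[3pt] \frac{r^{\alpha+1}-1}{r^\alpha-1}\mu^\top&1\end{pmatrix},
\qquad
\int f\,\mathrm d\mathbb m_r=\mathbb E\,\frac{r^\alpha f(r\xi)-f(\xi)}{r^\alpha-1}\ge\mathbb P(\xi\notin\Xi).
$$

Indeed, the last quotient equals $1$ for $\xi\notin\Xi$, where $g(r\xi)=rg(\xi)$, and it is nonnegative for $\xi\in\Xi$, where $f(\xi)=0$.

A closed convex set contains the mean of any integrable random vector with values in it. Lemma 1 thus gives $(\int Q\,\mathrm d\mathbb m_r,\int f\,\mathrm d\mathbb m_r)\in\mathscr K$, and hence $(\int Q\,\mathrm d\mathbb m_r,\mathbb P(\xi\notin\Xi))\in\mathscr K$. As $r\downarrow1$, the matrix tends to $M_\alpha$, and $\mathscr K$ is closed. □

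### 4.2 Worst-case distributions

**Proposition 2** *If $(M_\alpha,v)\in\mathscr K$ and $0<\theta<1$, there is a random vector $X$ with at most $k+2n$ values such that the distribution $\mathbb P$ of $\xi=U^{1/\alpha}X$ lies in $\mathscr P_\alpha(\mu,S)$ and satisfies $\mathbb P(\xi\notin\Xi)\ge\theta v$.*

*Proof* Take a feasible point with objective value at least $v$. For $i\in I=\{i:\lambda_i>0\}$ put $x_i=z_i/\lambda_i$. A Schur complement gives $\lambda_iQ(x_i)\preceq N_i$. The power constraint gives $a_i^\top x_i>0$ and $\tau_i\ge\lambda_i(b_i/a_i^\top x_i)^\alpha\ge\lambda_ig(x_i)^{-\alpha}$. As $\lambda_i-\tau_i\le0$ for $i\notin I$, we obtain

$$
\sum_{i\in I}\lambda_iQ(x_i)\preceq M_\alpha,\qquad\sum_{i\in I}\lambda_if(x_i)\ge v.
$$

The matrix $M_\alpha-\theta\sum_{i\in I}\lambda_iQ(x_i)$ is therefore positive semidefinite, with lower right entry $\rho=1-\theta\sum_{i\in I}\lambda_i\ge1-\theta>0$. By another Schur complement, it equals

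$$
\rho\begin{pmatrix}cc^\top+\sum_{j=1}^nd_jd_j^\top&c\\c^\top&1\end{pmatrix}
$$

for some $c,d_1,\dots,d_n\in\mathbb R^n$. Let $X$ place mass $\theta\lambda_i$ at $x_i$ for $i\in I$, and mass $\rho/(2n)$ at each of the points $c\pm\sqrt n\,d_j$. Then $\mathbb E\,Q(X)=M_\alpha$ and $\mathbb E f(X)\ge\theta v$.

Since $\mathbb E\,U^{1/\alpha}=\frac\alpha{\alpha+1}$ and $\mathbb E\,U^{2/\alpha}=\frac\alpha{\alpha+2}$, the vector $\xi=U^{1/\alpha}X$ has moments $\mu$ and $S$. It is α-unimodal because

$$
r^\alpha\,\mathbb P(B/r)=\int_0^{r^\alpha}\Pr(u^{1/\alpha}X\in B)\,\mathrm du
$$

is non-decreasing in $r$. Finally, for fixed $x$ and $U<1$, we have $U^{1/\alpha}x\notin\Xi$ exactly when $U\ge g(x)^{-\alpha}$, an event of probability $f(x)$. Hence $\mathbb P(\xi\notin\Xi)=\mathbb Ef(X)\ge\theta v$. □

*Proof of Theorem 1* Proposition 1 shows that the optimal value of (C) with $N=M_\alpha$ is at least $B_\alpha(\mu,S)$. Proposition 2 with $\theta\uparrow1$ gives the reverse inequality. If the program is feasible, the common value is finite, and it is attained because $\mathscr K$ is closed. □

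*Remark 1* If some maximizer has $\sum_i\lambda_i<1$, then $\theta=1$ is admissible in the construction above and yields a worst-case distribution, as in [9, Section 4.2].

## 5 Generalized Gauss bounds

To deduce Theorem 2 we relate $\mathscr P_\star$ to $\mathscr P_n$ and then translate the power constraints. Because $X$ in Proposition 2 takes finitely many values, the following two elementary facts suffice in place of the known identity $\mathscr P_\star=\mathscr P_n$.

**Lemma 2** *We have $\mathscr P_\star\subseteq\mathscr P_n$. If $X$ takes finitely many values, the distribution of $U^{1/n}X$ belongs to $\mathscr P_\star$.*

*Proof* If $\mathbb P$ is uniform on a star-shaped set $A$, then $r^n\mathbb P(B/r)=\operatorname{vol}(B\cap rA)/\operatorname{vol}(A)$ is non-decreasing in $r$, so $\mathbb P\in\mathscr P_n$. Bounded continuous functions determine the order between finite Borel measures. Membership in $\mathscr P_n$ therefore means that $r^n\,\mathbb E\,h(r\xi)$ is non-decreasing in $r$ for all bounded continuous $h\ge0$. This property survives convex combinations and weak limits, which proves the inclusion.

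Since $\mathscr P_\star$ is convex, it suffices to prove the second claim for constant $X=x$. If $x\ne0$, let $V$ be uniform on the unit ball of $x^\perp$. Then $U^{1/n}(x+\varepsilon V)$ is uniform on a solid cone with apex $0$, because the cross-section at relative height $s$ has measure proportional to $ns^{n-1}$, the density of $U^{1/n}$. This cone is star-shaped, and we let $\varepsilon\downarrow0$. If $x=0$, use balls shrinking to the origin. □

**Lemma 3** *For $\lambda,\tau,w\ge0$, the inequality $\tau w^n\ge\lambda^{n+1}$ holds if and only if there are $t_0,\dots,t_\ell\ge0$ with*

$$
t_0=\tau,\qquad\lambda^2\le t_\ell w,\qquad t_{j+1}^2\le t_j\lambda\ \ \forall j\in E,\qquad t_{j+1}^2\le t_jt_\ell\ \ \forall j\in O.
$$

*Proof* If $\lambda=0$, both statements hold: take $t_j=0$ for $j\ge1$. By homogeneity we may now assume $\lambda=1$. Put $n_j=\lceil n/2^j\rceil$, so that $n_0=n$ and $n_\ell=1$. The number $2n_{j+1}-n_j$ equals $0$ on $E$ and $1$ on $O$, so the last two families of inequalities read

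$$
t_{j+1}^2\le t_j\,t_\ell^{\,2n_{j+1}-n_j}\qquad\forall j=0,\dots,\ell-1. \tag{3}
$$

If $\tau w^n\ge1$, then $t_j=\tau^{n_j/n}$ satisfies $t_0=\tau$, $t_\ell w\ge1$, and (3) with equality. Conversely, $t_\ell w\ge1$ forces $t_\ell>0$, and (3) gives $t_j\ge t_\ell^{\,n_j}$ by downward induction from $j=\ell$. Hence $\tau w^n\ge(t_\ell w)^n\ge1$. □

*Proof of Theorem 2* By Lemma 2, the set $\mathscr P_\star(\mu,S)$ is contained in $\mathscr P_n(\mu,S)$ and contains the distributions built in Proposition 2 for $\alpha=n$. The supremum over $\mathscr P_\star(\mu,S)$ is thus the maximum of (C) with $\alpha=n$ and $N=M_n$. For $p,q\ge0$, the inequality $\|(2s,p-q)\|_2\le p+q$ is equivalent to $s^2\le pq$. So (2) is the system of Lemma 3 with $w=a_i^\top z_i/b_i$, and it may replace the $i$th power constraint. □

## 6 Discussion

*Comparison with the original proof:* The upper bound in [9] takes four steps. It imports the Choquet representation, splits the complement of $\Xi$ into $k$ disjoint cells, defines the variables of (C) as integrals over these cells, and verifies the power constraints cell by cell with Jensen's inequality. Here one evaluates (C) at the matrices $Q(x)$ and takes a single average against $\mathbb m_r$. No representation theorem, partition or duality theorem is involved, and we never ask whether the measures $\mathbb m_r$ converge.

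For the lower bound, shrinking by $\theta$ at the outset removes both the separate existence result [9, Proposition 1] and the case distinction on whether $\sum_i\lambda_i=1$. For Theorem 2, the substitution $t_j=\tau^{n_j/n}$ and one induction replace the iterated variable eliminations of [9, Lemma 3].

*Rational α:* As noted in [9] for $\alpha\ge1$, rational exponents also lead to an SDP, by the standard device of [6, §6.2.3.5]. Let $\alpha=p/q>0$ with $p,q\in\mathbb N$, and let $L=\lceil\log_2(p+q)\rceil$. With $w=a_i^\top z_i/b_i$, the $i$th power constraint is equivalent to

$$
\lambda_i\le\big(\tau_i^q\,w^p\,\lambda_i^{2^L-p-q}\big)^{1/2^L}.
$$

The right side is a geometric mean of $2^L$ nonnegative numbers. Forming it two terms at a time takes $2^L-1$ second-order cone constraints.

## 7 Conclusion

For an open polyhedron containing the mode and prescribed first and second moments, the exact α-unimodal bound follows from two observations. The attainable values of (C) form a closed convex set that contains the points $(Q(x),f(x))$. The definition of α-unimodality supplies probability measures over which these points can be averaged to give the upper bound. Finite mixtures of radial distributions show that the bound is sharp.

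## References

1. Bedin, D.A.: Gauss inequality for star-unimodal random vectors: A direct proof and sharpness. arXiv:2612.28432 (2026)
2. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press (1988)
3. Gauss, C.F.: Theoria combinationis observationum erroribus minimis obnoxiae, pars prior (1821)
4. Han, S., Tao, M., Topcu, U., Owhadi, H., Murray, R.M.: Convex optimal uncertainty quantification. arXiv:1311.7130 (2013)
5. Hanasusanto, G.A., Roitch, V., Kuhn, D., Wiesemann, W.: A distributionally robust perspective on uncertainty quantification and chance constrained programming. Mathematical Programming **151**, 35–62 (2015)
6. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
7. Olshen, R.A., Savage, L.J.: A generalized unimodality. Journal of Applied Probability **7**, 21–34 (1970)
8. Popescu, I.: A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. Mathematics of Operations Research **30**(3), 632–657 (2005)
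9. Van Parys, B.P.G., Goulart, P.J., Kuhn, D.: Generalized Gauss inequalities via semidefinite programming. Mathematical Programming **156**, 271–302 (2016)
10. Van Parys, B.P.G., Goulart, P.J., Morari, M.: Distributionally robust expectation inequalities for structured distributions. Mathematical Programming **173**, 251–280 (2019)
11. Vandenberghe, L., Boyd, S., Comanor, K.: Generalized Chebyshev bounds via semidefinite programming. SIAM Review **49**(1), 52–64 (2007)
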